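\documentclass[english]{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathsf{M}}
\newcommand{\Var}{\mathsf{Var}}
\newcommand{\hpi}{\widehat{\pi}}
\newcommand{\hV}{\widehat{V}}

\title{A Short Proof of the Optimal Sample Complexity Bound\\ for Multi-Agent Robust Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Robust Markov games model agents who compete while guarding against errors in the transition kernel. For $R$-contamination uncertainty, \citet{jiao2024} showed that Robust Q-FTRL learns an $\varepsilon$-robust coarse correlated equilibrium from $\widetilde O(H^3S\sum_{i}A_i\min\{H,1/R\}/\varepsilon^2)$ samples, where $H$ is the horizon, $S$ the number of states, and $A_i$ the number of actions of agent $i$. Their analysis uses a refined regret theorem, Freedman's inequality, three auxiliary value functions and several variance recursions. We give a short, self-contained proof that uses none of these. It covers the same algorithm, with the same logarithmic factor and the full range of $\varepsilon$ and $R$. The idea is that the variance bonus lies between two exponential means, and that the regret, the sampling error and the Bellman recursion can all be handled directly in terms of such means.
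\end{abstract}

\section{Introduction}

In a Markov game \citep{shapley1953}, several agents with different rewards steer a common state. When their policies are trained in an imperfect simulator, it is natural to score each agent by its worst return over a set of plausible transition kernels. This leads to robust Markov games (RMGs), and to the question of how many simulator calls are needed to find an approximate coarse correlated equilibrium (CCE).

For the $R$-contamination model, \citet{jiao2024} adapted the Q-FTRL algorithm of \citet{li2022} and proved that
\[
\widetilde O\left(\frac{H^3S\sum_{i=1}^mA_i}{\varepsilon^2}\min\Big\{H,\frac1R\Big\}\right)
\]
samples suffice. They also gave a lower bound that matches when the number $m$ of agents is fixed. The hard part of the upper bound is the dependence on the horizon, because bounding the error of each step by its worst case loses a factor $\min\{H,1/R\}$. The existing proof avoids this loss by tracking variances under several empirical and true kernels and summing each of them over the horizon.

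\subsection{Our contributions}

We give a new proof of this upper bound, which is Theorem~1 of \citet{jiao2024}. The algorithm and the statement are theirs, and we do not revisit their lower bound.

\begin{itemize}
\item The proof is built on one quantity, the exponential mean $\M_t(X)=t^{-1}\log\E e^{tX}$. We show that each value estimate lies, up to a small error, above $\M_{-\lambda}$ of the one-step payoff of every deviation and below $\M_{\lambda}$ of the one-step payoff of the output policy. Exponentiating turns these two bounds into ordinary Bellman inequalities. The variance in the bonus is removed at the outset by an elementary inequality, and no variance is estimated or summed. Table~\ref{tab} lists what this replaces.
\item Two details are settled along the way. First, the logarithm in the theorem does not contain $H$, and for large $\varepsilon$ and $R$ it cannot pay for a union bound over the steps. Our proof needs no such bound. Second, the published proof of the corollary on zero-sum Nash equilibria (NE) treats the two robust values as zero-sum, which they need not be when $R>0$. We prove the corollary without this.
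\end{itemize}

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.17\textwidth}|p{0.43\textwidth}|p{0.29\textwidth}}
\toprule
Task & \citet{jiao2024} & This work\\
\midrule
Range of the value estimates & Induction coupled with a variance decomposition of the bonus (their Lemmas 1, 3, 6) & An exponential mean is at most the maximum (Step 1)\\ \hline
Regret & A variant of the regret theorem of \citet{li2022}, with three remainders (their Lemmas 4, 8) & One recursion for an exponential mean (Step 2)\\ \hline
Sampling error & Auxiliary value functions, Freedman's inequality and a self-bounding argument (their Lemmas 2, 7) & Jensen's and Markov's inequalities (Step 3)\\ \hline
Horizon & A telescoping sum of variances for each of three error terms & Monotonicity of the Bellman equation (Step 4)\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}\label{tab}
\end{table}

\subsection{Related works}

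\paragraph{Standard Markov games.}
Summing variances along the horizon is the usual route to sharp bounds with a generative model \citep{azar2013}. \citet{li2022} combined it with a variance-dependent regret bound to analyze Q-FTRL when $R=0$; see \citet{chen2026} for a recent account of that result. The backward scheme, the sampling rule and the design of the bonus are due to \citet{li2022}, as is the idea that the bonus pays for the regret.

\paragraph{Robust Markov games.}
Robust dynamic programming goes back to \citet{iyengar2005} and \citet{nilim2005}. For games with total-variation uncertainty, the bound of \citet{shi2024a} grows with $\prod_iA_i$. \citet{shi2024b}, for policy-induced sets, and \citet{wang2026}, for the standard rectangular sets, remove this product at the price of a rate $\varepsilon^{-4}$. For contamination sets, the only earlier proof of Theorem~\ref{thm} that we know is that of \citet{jiao2024}. We keep their device of subtracting the minimum from a value function, which leaves a range of order $\min\{H,1/R\}$. The link between contamination and discounting, used only for the corollary, is known \citep[Proposition~F.1]{wang2023}.

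\paragraph{Exponential means.}
The individual tools below are classical. Step~2 is the log-sum-exp analysis of exponential weights \citep{freund1997}, with varying rates handled by monotonicity as in \citet{derooij2014}; variance forms of that analysis appear in \citet{cesa2007}. Lemma~\ref{lem:chernoff} is a weighted form of the standard Chernoff supermartingale. Exponential utilities entered Markov decision processes with \citet{howard1972}, and \citet{fei2021} exponentiate the Bellman equation to study risk-sensitive learning. Optimism is interpreted as risk seeking by \citet{odonoghue2021} and, with several agents, by \citet{zhang2025}. The closest precedent for Step~4 is the quasi-optimism argument of \citet{lee2025}, which carries a quadratic correction through a backward induction for a single agent. What we add is the two-sided comparison \eqref{eq:sandwich} for Q-FTRL, which lets these tools be joined without passing through variances.

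\paragraph{Notations and organization.}
We write $[n]=\{1,\dots,n\}$, and $\Delta(\mathcal X)$ for the set of distributions on $\mathcal X$. Functions and inequalities act on vectors entrywise, and $\min V$ is the smallest entry of $V$. Section~\ref{sec:back} sets up the model, Section~\ref{sec:alg} states the algorithm and the results, and Section~\ref{sec:analysis} proves the theorem. Section~\ref{sec:disc} contains closing remarks. The appendices prove three elementary lemmas and the corollary.

\section{Background}\label{sec:back}

\subsection{Standard Markov games}

A game has $m$ agents, a horizon $H$, a set $\mathcal S$ of $S$ states, and joint actions $\bm a\in\mathcal A_1\times\dots\times\mathcal A_m$, where $|\mathcal A_i|=A_i$. At step $h$, agent $i$ receives $r_{i,h}(s,\bm a)\in[0,1]$ and the next state is drawn from $P_h(\cdot|s,\bm a)$. A Markov policy $\pi$ specifies a possibly correlated distribution $\pi_h(\cdot|s)$ on joint actions, and its value is
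\[
V^{\pi,P}_{i,h}(s)=\E_{\pi,P}\Big[\sum_{t=h}^Hr_{i,t}(s_t,\bm a_t)\,\Big|\,s_h=s\Big].
\]
Let $\pi_{-i}$ be the marginal of $\pi$ on the agents other than $i$. A \emph{deviation} of agent $i$ from $\pi$ is a policy $\pi_i'\times\pi_{-i}$, in which agent $i$ independently follows a Markov policy $\pi_i'$.

\subsection{Robust Markov games}

\paragraph{Uncertainty set and robust Bellman equation.}
Fix a nominal kernel $P^0$ and a level $R\in[0,1]$, and put
\[
\gamma=1-R,\qquad D=\min\{H,1/R\}\ge1,
\]
with $D=H$ if $R=0$. The set $\mathcal U^R$ consists of all kernels with rows $P_h(\cdot|s,\bm a)=\gamma P^0_h(\cdot|s,\bm a)+Rp_{h,s,\bm a}$, where each $p_{h,s,\bm a}\in\Delta(\mathcal S)$ is arbitrary. The robust value $V^{\pi,R}_{i,h}=\inf_{P\in\mathcal U^R}V^{\pi,P}_{i,h}$ satisfies $V^{\pi,R}_{i,H+1}=0$ and
\begin{equation}\label{eq:bellman}
V^{\pi,R}_{i,h}(s)=\E_{\bm a\sim\pi_h(\cdot|s),\,s'\sim P^0_h(\cdot|s,\bm a)}\big[r_{i,h}(s,\bm a)+\gamma V^{\pi,R}_{i,h+1}(s')\big]+R\min V^{\pi,R}_{i,h+1}.
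\end{equation}
Indeed, by backward induction the solution of \eqref{eq:bellman} is at most $V^{\pi,P}_{i,h}$ for every $P\in\mathcal U^R$, with equality when each $p_{h,s,\bm a}$ is supported on a minimizing state.

\paragraph{Equilibria and sampling.}
Define
\[
\mathsf{gap}(\pi)=\max_{i,\,s,\,\pi_i'}\big\{V^{\pi_i'\times\pi_{-i},R}_{i,1}(s)-V^{\pi,R}_{i,1}(s)\big\}.
\]
A policy with $\mathsf{gap}(\pi)\le\varepsilon$ is an \emph{$\varepsilon$-robust CCE}. If it is also a product policy, it is an \emph{$\varepsilon$-robust NE}. The learner has a generative model: a query $(h,s,\bm a)$ returns the rewards and a fresh sample from $P^0_h(\cdot|s,\bm a)$.

\section{Sample-efficient robust Markov games}\label{sec:alg}

\subsection{Algorithm description}

We recall Robust Q-FTRL \citep[Algorithm~1]{jiao2024}. Given constants $c_\alpha,c_{\mathsf b}>0$, a number of rounds $K\ge2$ and a failure probability $\delta$, set
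\begin{gather*}
L=\log\frac{KS\sum_{i}A_i}{\delta},\qquad \rho=c_{\mathsf b}\sqrt{\frac{L^3}{KD}},\\
\alpha_k=\frac{c_\alpha\log K}{k-1+c_\alpha\log K},\qquad
\eta_k=\sqrt{\frac{\log K}{\alpha_kD}},\qquad
w_k=\alpha_k\prod_{j=k+1}^K(1-\alpha_j).
\end{gather*}
Start with $\hV_{i,H+1}=0$, $Q^0_{i,h}=0$ and uniform policies $\pi^1_{i,h}$. For $h=H,\dots,1$, run the following two phases.

\paragraph{Sampling and policy updates.}
In round $k=1,\dots,K$, for every agent $i$, state $s$ and action $a\in\mathcal A_i$, put $a_i=a$, draw $a_j\sim\pi^k_{j,h}(\cdot|s)$ independently for $j\ne i$, and draw $s'\sim P^0_h(\cdot|s,\bm a)$. Then set
\begin{align*}
q^k_{i,h}(s,a)&=r_{i,h}(s,\bm a)+\gamma\hV_{i,h+1}(s')+R\min\hV_{i,h+1},\\
Q^k_{i,h}&=(1-\alpha_k)Q^{k-1}_{i,h}+\alpha_kq^k_{i,h},\qquad
\pi^{k+1}_{i,h}(a|s)\propto\exp\big(\eta_{k+1}Q^k_{i,h}(s,a)\big).
\end{align*}

\paragraph{Value function estimation.}
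With the $k$-th mean and variance taken over $a\sim\pi^k_{i,h}(\cdot|s)$, set
\begin{equation}\label{eq:Vhat}
\hV_{i,h}(s)=\min\Big\{\sum_{k=1}^Kw_k\Big(\E\,q^k_{i,h}(s,a)+\rho\,\Var\,q^k_{i,h}(s,a)\Big)+\rho D,\ H-h+1\Big\}.
\end{equation}
The terms containing $\rho$ form the bonus. The output is the policy
\[
\hpi_h(\bm a|s)=\sum_{k=1}^Kw_k\prod_{i=1}^m\pi^k_{i,h}(a_i|s),
\]
and the number of samples drawn is $KHS\sum_iA_i$.

\subsection{Main results}

\begin{theorem}[\citealp{jiao2024}, Theorem~1]\label{thm}
For any constants $c_\alpha,c_{\mathsf b}>0$ there is a constant $C$, depending on nothing else, with the following property. Let $\varepsilon\in(0,H]$, $R\in[0,1]$ and $\delta\in(0,1)$, and suppose that
\begin{equation}\label{eq:K}
KHS\sum_{i=1}^mA_i\ \ge\ \frac{CH^3S\sum_{i=1}^mA_i}{\varepsilon^2}\min\Big\{H,\frac1R\Big\}\log^3\Big(\frac{KS\sum_{i=1}^mA_i}{\delta}\Big).
\end{equation}
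Then, with probability at least $1-\delta$, the output $\hpi$ is an $\varepsilon$-robust CCE.
\end{theorem}

For two-player zero-sum games we use the normalization $r_{2,h}=1-r_{1,h}$. It keeps the rewards in $[0,1]$ and gives the same gaps as $r_{2,h}=-r_{1,h}$.

\begin{corollary}[\citealp{jiao2024}, Corollary~1]\label{cor}
In a two-player zero-sum game, let $\hpi_{i,h}=\sum_kw_k\pi^k_{i,h}$. Under the hypotheses of Theorem~\ref{thm}, the product $\hpi_1\times\hpi_2$ is an $\varepsilon$-robust NE with probability at least $1-\delta$.
\end{corollary}

The corollary is proved in Appendix~\ref{app:cor}.

\section{Analysis}\label{sec:analysis}

\subsection{Notations and technical lemmas}

Put $\lambda=4\rho$ and $\bar w=\max_kw_k$. Since $\alpha_1=1$, the weights $w_k$ sum to one. For a bounded random variable $X$ and $t\neq0$, define
\[
\M_t(X)=\frac1t\log\E e^{tX}.
\]
A superscript on $\M$ indicates the underlying distribution. This mean lies between $\min X$ and $\max X$, and by Jensen's inequality it is nondecreasing in $t$.

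We use three lemmas, all proved in Appendix~\ref{app:lem}. The first removes the variance from \eqref{eq:Vhat}.

\begin{lemma}\label{lem:mean}
If $X\in[0,D]$ and $\lambda D\le1$, then $\M_\rho(X)\le\E X+\rho\,\Var X\le\M_\lambda(X)$.
\end{lemma}

The second is Chernoff's method for a weighted average.

\begin{lemma}\label{lem:chernoff}
Let $X_1,\dots,X_K$ be bounded and adapted to a filtration $(\mathcal F_k)$, and write $\E_{k-1}=\E[\,\cdot\,|\mathcal F_{k-1}]$. Then
\[
\xi=\sum_kw_kX_k-\frac1\lambda\log\sum_kw_k\E_{k-1}e^{\lambda X_k}
\qquad\text{satisfies}\qquad \E e^{\lambda\xi/\bar w}\le1.
\]
\end{lemma}

The third is arithmetic about the prescribed parameters.

\begin{lemma}\label{lem:steps}
Suppose that \eqref{eq:K} holds with $C$ large enough. Then:
\begin{itemize}
\item[(a)] $K\ge3$ and $48\rho DH\le\varepsilon$; in particular $\lambda D\le1/12$.
\item[(b)] $\bar wL\le\rho^2D$ and $L/\eta_{K+1}\le\rho D/2$.
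\item[(c)] There is $n\in[K]$ such that $\prod_{k=n+1}^K(1-\alpha_k)\le\rho/2$, and such that $\theta_k:=\eta_k/(1-\alpha_k)$ satisfies $\eta_{k+1}\le\theta_k\le\rho/\alpha_k$ for $n<k\le K$.
\end{itemize}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm}}

Fix an agent $i$ and drop it from the subscripts of the value functions. Write
\[
\mu_h=\min\hV_h,\qquad U_h=\hV_h-\mu_h,\qquad d_h=\mu_h-\mu_{h+1}.
\]
At a given pair $(h,s)$, abbreviate $\pi^k=\pi^k_{i,h}(\cdot|s)$ and set
\[
y^k(a)=q^k_{i,h}(s,a)-\mu_{h+1},\qquad Z_k=\E_{\pi^k}y^k+\rho\,\Var_{\pi^k}y^k,\qquad z=\sum_kw_kZ_k.
\]
Thus $y^k(a)$ is a sample of the one-step payoff
\[
Y=r+\gamma U_{h+1}(s'),\qquad\text{where } r=r_{i,h}(s,\bm a),
\]
and the update \eqref{eq:Vhat} reads
\begin{equation}\label{eq:v}
v:=U_h(s)+d_h=\min\{z+\rho D,\ B_h\},\qquad B_h:=H-h+1-\mu_{h+1}.
\end{equation}
Since $\hV_{h+1}\le H-h$, we always have $0\le Y\le B_h$. Of the four steps below, only the third is probabilistic.

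\paragraph{Step 1. bounding the range.}
Let $D_{H+1}=0$ and $D_h=1+\gamma D_{h+1}$, so that $D_h\le D$. We claim that $U_h\le D_h$, which is clear for $h=H+1$. If $U_{h+1}\le D_{h+1}$, then $Y\in[0,D_h]$, and Lemma~\ref{lem:mean} gives
\begin{equation}\label{eq:Z}
0\le\M^{\pi^k}_\rho(y^k)\le Z_k\le\M^{\pi^k}_\lambda(y^k)\le D_h.
\end{equation}
So $z\in[0,D_h]$ at every state. By \eqref{eq:v}, any two entries of $U_h$ then differ by at most $D_h$, which proves the claim. In particular,
\[
Y\in[0,D],\qquad v\in[0,2D],\qquad d_h=\min_sv\ge0.
\]

\paragraph{Step 2. bounding the regret.}
For $k\ge1$, let $G^k=Q^k_{i,h}(s,\cdot)-\mu_{h+1}$, a convex combination of $y^1,\dots,y^k$. Let $\Phi_k=\M^{\rm unif}_{\eta_{k+1}}(G^k)\in[0,D]$, where the action is uniform on $\mathcal A_i$. Take $n$ and $\theta_k$ from Lemma~\ref{lem:steps}(c). For $k>n$ we have $\theta_kG^k=\eta_kG^{k-1}+\alpha_k\theta_ky^k$ and $\pi^k\propto e^{\eta_kG^{k-1}}$, so
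\[
\E_{\rm unif}\,e^{\theta_kG^k}=\E_{\rm unif}\,e^{\eta_kG^{k-1}}\cdot\E_{\pi^k}e^{\alpha_k\theta_ky^k}.
\]
Taking logarithms, and using the monotonicity of $\M_t$ and \eqref{eq:Z}, we get
\[
\Phi_k\le\M^{\rm unif}_{\theta_k}(G^k)=(1-\alpha_k)\Phi_{k-1}+\alpha_k\M^{\pi^k}_{\alpha_k\theta_k}(y^k)\le(1-\alpha_k)\Phi_{k-1}+\alpha_kZ_k.
\]
Iterating from $\Phi_n\le D$ yields $\Phi_K\le\rho D/2+z$. By the definition of $\Phi_K$ and Lemma~\ref{lem:steps}(b), every action satisfies $G^K(a)\le\Phi_K+(\log A_i)/\eta_{K+1}\le z+\rho D$. Also $G^K=\sum_kw_ky^k\le B_h$. Hence \eqref{eq:v} gives
\begin{equation}\label{eq:regret}
\sum_kw_ky^k(a)\ \le\ v\ \le\ \sum_kw_kZ_k+\rho D\qquad\text{for all }a\in\mathcal A_i.
\end{equation}

\paragraph{Step 3. passing from the samples to the nominal kernel.}
With the run of the algorithm held fixed, let $\E_{\hpi}$ average over $\bm a\sim\hpi_h(\cdot|s)$ and $s'\sim P^0_h(\cdot|s,\bm a)$. Let $\E_a$ be the same average with $a_i=a$ and $\bm a_{-i}\sim\hpi_{-i,h}(\cdot|s)$.

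Let $\mathcal F_k$ be generated by all draws at steps $H,\dots,h+1$ and in the first $k$ rounds of step $h$. Both $U_{h+1}$ and the round-$k$ policies of all agents are $\mathcal F_{k-1}$-measurable, and $\hpi_h$ is the mixture of these product policies with weights $w_k$. Moreover, $e^{\lambda Z_k}\le\sum_a\pi^k(a)e^{\lambda y^k(a)}$ by \eqref{eq:Z}. Therefore
\[
\sum_kw_k\E_{k-1}e^{-\lambda y^k(a)}=\E_ae^{-\lambda Y},\qquad
\sum_kw_k\E_{k-1}e^{\lambda Z_k}\le\E_{\hpi}e^{\lambda Y}.
\]
Apply Lemma~\ref{lem:chernoff} to $X_k=-y^k(a)$ and to $X_k=Z_k$. Let $\xi_h$ be the maximum of $0$ and of all the resulting variables $\xi$ at step $h$, over all agents, states and actions. Then \eqref{eq:regret} becomes
\begin{equation}\label{eq:sandwich}
\boxed{\ \M^a_{-\lambda}(Y)-\xi_h\ \le\ v\ \le\ \M^{\hpi}_\lambda(Y)+\rho D+\xi_h\ }\qquad\text{for all }a\in\mathcal A_i.
\end{equation}
Bounding a maximum by a sum gives $\E e^{\lambda\xi_h/\bar w}\le1+S\sum_j(A_j+1)\le KS\sum_jA_j=\delta e^L$. By convexity, the same bound holds with $\xi_h$ replaced by the average $H^{-1}\sum_h\xi_h$. Markov's inequality and Lemma~\ref{lem:steps}(b) now show that, with probability at least $1-\delta$,
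\begin{equation}\label{eq:event}
\frac1H\sum_{h=1}^H\xi_h\le\frac{\bar wL}{\lambda}\le\rho D.
\end{equation}

\paragraph{Step 4. exponentiating and summing over the horizon.}
Define
\[
f(x)=\frac{e^{\lambda x}-1}{\lambda},\qquad g(x)=\frac{1-e^{-\lambda x}}{\lambda},\qquad e_h=10\rho D+2\xi_h,
\]
so that $\E f(Y)=f(\M_\lambda(Y))$ and $\E g(Y)=g(\M_{-\lambda}(Y))$. On $[0,2D]$ we have $0\le g'\le1\le f'\le2$, and on $[0,D]$ both derivatives are within $8\rho D$ of $1$. The function $f$ is convex, $g$ is concave, and both vanish at $0$, so $f(\gamma x)\le\gamma f(x)$ and $g(\gamma x)\ge\gamma g(x)$. As $r\in[0,1]$, it follows that
\begin{equation}\label{eq:reward}
f(Y)\le r+\gamma f(U_{h+1}(s'))+8\rho D,\qquad g(Y)\ge r+\gamma g(U_{h+1}(s'))-8\rho D.
\end{equation}
Take expectations, then use \eqref{eq:sandwich} and $v=U_h(s)+d_h$ with the bounds on $f'$ and $g'$:
\begin{align}
\E_{\hpi}\big[r+\gamma f(U_{h+1}(s'))\big]&\ge f\big(\M^{\hpi}_\lambda(Y)\big)-8\rho D\ge f(v)-e_h\ge f(U_h(s))+d_h-e_h,\label{eq:lower}\\
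\E_a\big[r+\gamma g(U_{h+1}(s'))\big]&\le g\big(\M^a_{-\lambda}(Y)\big)+8\rho D\le g(v)+e_h\le g(U_h(s))+d_h+e_h.\label{eq:upper}
\end{align}
The left sides are robust Bellman updates of $f(U_{h+1})$ and $g(U_{h+1})$, because both vectors have minimum $0$. The update \eqref{eq:bellman} is monotone and commutes with adding a constant. Since $\mu_{h+1}+d_h=\mu_h$, backward induction from $h=H+1$ gives, for every deviation $\pi'=\pi_i'\times\hpi_{-i}$,
\[
V^{\hpi,R}_h\ge\mu_h+f(U_h)-\sum_{j=h}^He_j,\qquad
V^{\pi',R}_h\le\mu_h+g(U_h)+\sum_{j=h}^He_j.
\]
Subtract these at $h=1$ and use $g\le f$. On the event \eqref{eq:event}, which is common to all agents,
\[
\mathsf{gap}(\hpi)\le2\sum_{h=1}^He_h\le24\rho DH\le\varepsilon.
\]
This proves Theorem~\ref{thm}.\qed

\section{Discussion}\label{sec:disc}

The sharp dependence on the horizon comes from \eqref{eq:reward}. Replacing $\M_{\pm\lambda}(Y)$ by $\E Y$ in \eqref{eq:sandwich} could cost order $\lambda D^2$ per step. After exponentiation, the continuation value passes through the recursion at no cost. Only the reward is distorted, and since it is at most $1$, the cost is of order $\lambda D$.

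The proof uses the bonus coefficient $\rho$ only through Lemma~\ref{lem:steps}(a) and inequality \eqref{eq:large} below. If the algorithm is run with $\rho=cL/\sqrt{KD}$ for a large enough constant $c=c(c_\alpha)$, the same argument gives both results with $\log^2$ in place of $\log^3$.

Step~3 relies on the contaminated Bellman update being affine in the nominal kernel. This fails for total-variation and Kullback--Leibler balls, and the argument does not cover those models.

\appendix

\section{Proof of technical lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:mean}}

Let $0<t\le1/D$ and $u=t^2\Var X\le1$. For $|x|\le1$ we have $1+x+x^2/3\le e^x\le1+x+x^2$. Taking $x=t(X-\E X)$ gives $1+u/3\le\E e^{t(X-\E X)}\le1+u$. Since $\log(1+u/3)\ge u/4$ and $\log(1+u)\le u$,
\[
\E X+\tfrac t4\Var X\le\M_t(X)\le\E X+t\,\Var X.
\]
Use the right inequality with $t=\rho$ and the left one with $t=\lambda=4\rho$.\qed

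\subsection{Proof of Lemma~\ref{lem:chernoff}}

Let $N_k=e^{\lambda X_k}/\E_{k-1}e^{\lambda X_k}$. Concavity of the logarithm gives $\lambda\xi\le\sum_kw_k\log N_k$, that is, $e^{\lambda\xi/\bar w}\le\prod_kN_k^{w_k/\bar w}$. As $\E_{k-1}N_k=1$ and $w_k/\bar w\le1$, Jensen's inequality gives $\E_{k-1}N_k^{w_k/\bar w}\le1$. Conditioning successively, the product has mean at most $1$.\qed

\subsection{Proof of Lemma~\ref{lem:steps}}

Condition \eqref{eq:K} says that $K\ge CH^2DL^3/\varepsilon^2$. Hence $\rho DH\le c_{\mathsf b}\varepsilon/\sqrt C$ and $K\ge C\log^32$, which gives (a). Put $b=c_\alpha\log K$ and $\kappa=\frac12e^{-1/c_\alpha}$. A large $C$ forces $K$ and $L\ge\log K$ to be large, so we may assume
\begin{equation}\label{eq:large}
1\le b\le\kappa K-1,\qquad \rho^2KD\ge4c_\alpha L^2/\kappa\ge2.
\end{equation}
Here we used $\rho^2KD=c_{\mathsf b}^2L^3$. Note also that $\eta_k^2=(k-1+b)/(c_\alpha D)$.

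For (b), we have $w_k/w_{k-1}=(k-2+b)/(k-1)\ge1$, so $\bar w=\alpha_K\le c_\alpha L/K$. In addition, $(L/\eta_{K+1})^2\le c_\alpha DL^2/K$. Both claims now follow from \eqref{eq:large}.

For (c), take $n=\lceil\kappa K\rceil$. Then $n+b\le2\kappa K$, and
\[
\prod_{k=n+1}^K(1-\alpha_k)\le\exp\Big(-\int_n^K\frac{b\,dx}{x+b}\Big)=\Big(\frac{n+b}{K+b}\Big)^b\le(2\kappa)^b=\frac1K\le\frac{\rho^2D}{2}\le\frac\rho2.
\]
For $k>n$ we have $\alpha_k\le\min\{1/2,\,b/(\kappa K)\}$, so
\[
(\alpha_k\theta_k)^2\le\frac{4\alpha_k\log K}{D}\le\frac{4c_\alpha L^2}{\kappa KD}\le\rho^2.
\]
Finally, $\eta_{k+1}/\eta_k=\sqrt{1+\alpha_k/b}\le1/(1-\alpha_k)$, which says that $\eta_{k+1}\le\theta_k$.\qed

\section{Proof of Corollary~\ref{cor}}\label{app:cor}

Let $J^\pi_{i,h}$ be the nominal discounted value, defined by \eqref{eq:bellman} without its last term. Backward induction gives, for every policy $\pi$,
\begin{equation}\label{eq:J}
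V^{\pi,R}_{i,h}=J^\pi_{i,h}+R\sum_{j=h+1}^H\min J^\pi_{i,j},\qquad J^\pi_{1,h}+J^\pi_{2,h}=D_h.
\end{equation}
Because of the minima, the sum of the two robust values can depend on $\pi$. We therefore apply the usual zero-sum argument to $J$.

For a deviation $\pi'$ of agent $i$ from $\hpi$, iterating \eqref{eq:lower} and \eqref{eq:upper} yields
\[
J^{\hpi}_{i,h}\ge f(U_h)+\sum_{j=h}^H\gamma^{j-h}(d_j-e_j),\qquad
J^{\pi'}_{i,h}\le g(U_h)+\sum_{j=h}^H\gamma^{j-h}(d_j+e_j).
\]
Thus $J^{\pi'}_{i,h}-J^{\hpi}_{i,h}\le2E_h$, where $E_{H+1}=0$ and $E_h=e_h+\gamma E_{h+1}$. The product $\bar\pi=\hpi_1\times\hpi_2$ is itself a deviation of the opponent of $i$ from $\hpi$. Applying the last bound to the opponent and using the constant sum in \eqref{eq:J}, we get $J^{\hpi}_{i,h}-J^{\bar\pi}_{i,h}\le2E_h$. Hence $J^{\pi'}_{i,h}-J^{\bar\pi}_{i,h}\le4E_h$ for all $h$.

The policies $\bar\pi$ and $\hpi$ have the same deviations. So, on the event \eqref{eq:event}, the first identity in \eqref{eq:J} gives
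\[
\mathsf{gap}(\bar\pi)\le4\Big(E_1+R\sum_{h=2}^HE_h\Big)=4\sum_{h=1}^He_h\le48\rho DH\le\varepsilon,
\]
where the equality follows by summing $e_h=E_h-E_{h+1}+RE_{h+1}$ over $h$.\qed

\end{document}
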